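# Fundamental Limits of Distributed Linearly Separable Computation with Local Demand Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed linearly separable computation, a master recovers $K_c$ linear combinations of $K$ messages from any $N_r$ of $N$ workers. Each worker holds $\frac KN(s+m)$ datasets, where $s=N-N_r$. The interference alignment scheme of Huang et al. uses the cyclic assignment, and its encoders depend on the coefficients of datasets that they do not hold. This paper allows arbitrary assignments and studies *local* schemes, in which a worker uses only the coefficients of its own datasets.

For uniformly random demands over large fields, we prove converse bounds for local schemes that hold for every assignment, for nonlinear encoders, and for any sub-packetization. When $K=N$, no local scheme goes below $3/4$ of the cyclic benchmark $N_rK_c/(m+K_c-1)$, and the constant $3/4$ is best possible.

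We also determine the optimal local cost in two large-system regimes. Let $m\to\infty$, $s+m=o(N)$ and $mK/(NK_c)\to y\in(0,\infty)$. The optimal cost divided by $K$ tends to $(1-e^{-y})/y$ if $s=o(m)$, and to $4/(\sqrt y+\sqrt{y+4})^2$ if $m=o(s)$. The cyclic benchmark divided by $K$ tends to $1/(1+y)$, which lies strictly between them. The matching schemes are linear and work for every demand matrix.

## I. Introduction

Large computations are commonly divided among workers that report to a master. The running time then depends on slow workers, called stragglers, and on the amount of data sent to the master. Replicating the datasets and coding the answers addresses both problems.

In the distributed linearly separable computation problem [2], dataset $k$ produces a message $W_k$, and the master wants $\sum_k\mathbf f_kW_k$. Here $\mathbf f_k$ is the $k$-th column of a $K_c\times K$ demand matrix $\mathbf F$. Earlier results can be grouped as follows.

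- $K_c=1$. This is gradient coding [4]. Ye and Abbe [5] achieve the cost $N_r/m$.
- $K_c>1$, cyclic assignment. Wan et al. [2], [3] gave converse bounds and schemes for some parameter ranges. Huang et al. [1] proposed a scheme based on interference alignment at the workers. Its cost meets the cyclic converse when $K=N$ and is within a factor of $2$ of it otherwise.
- $K_c>1$, other assignments. An example in [2] shows that the cyclic assignment can be suboptimal. Namboodiri et al. [6] optimize a demand-dependent assignment to within a constant factor, for linear schemes without stragglers or sub-packetization. Zhang et al. [7] treat a given heterogeneous assignment, and Sun [8] treats generic linear observations.

These works allow the encoders to depend on the whole demand. The alignment in [1] uses this freedom, since a worker's code is obtained from the columns of the datasets that it lacks.

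Such columns are not always available. For example, the gradient of a dense layer on one sample is an outer product $\mathbf f_kW_k$ whose two factors are both computed from that sample [9]. We therefore ask how far the cost in [1] can be matched or improved, over all assignments, when each worker knows only its own columns.

### A. Main Contributions

- We prove converse bounds for local schemes that hold for every assignment and every code (Theorem 3). They follow from one inequality: the information about a message that the master fails to learn must be paid for $K_c$ times by the workers holding that message.
- We determine the asymptotically optimal local cost when $s\ll m$ and when $s\gg m$, assuming $1\ll m$, $s+m\ll N$ and $K_c=\Theta(mK/N)$ (Theorem 4). The first regime uses a tensor-product alignment that needs only local knowledge. The second uses unequal replication and unequal answer lengths. It improves on every cyclic scheme, including those with global knowledge.
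- For $K=N$, we show that the largest possible improvement on the cyclic benchmark by local schemes is 25%. No improvement is possible with equal replication or equal answer lengths (Corollary 1).

The converse does not apply to unrestricted encoders. Remark 1 extends it to encoders that know a limited number of additional columns.

Several ingredients have precedents. Lemma 1 is a form of Han's inequality [10], used as in converses for channels unknown to the transmitters [11]. Differentiating entropy along random subsets is the device behind the area theorem [12]. Our tensor scheme adds terms and later cancels the unwanted ones, as in fast matrix multiplication [13], and its indexing resembles that of array codes [14]. Lemma 3 is the standard multicast argument of network coding [15].

### B. Paper Organization

Section II gives the model and Section III the results. Section IV proves the converse, and Section V describes the schemes. Section VI concludes the paper. Two short proofs are in the appendices.

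### C. Notation Convention

We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal P}=(X_n)_{n\in\mathcal P}$. Entropies are in base $q$, and $V=\mathbb F_q^{K_c}$.

## II. System Model

As in [1], $N$ divides $K$, $K_c\in[K]$ and $m\in[N_r]$. Put
$$a=\frac KN,\qquad s=N-N_r,\qquad w=s+m,\qquad M=aw,\qquad y=\frac{am}{K_c}.$$
The row vectors $W_k\in\mathbb F_q^{L}$ and the columns $\mathbf f_k\in V$, $k\in[K]$, are mutually independent and uniform. The task is the $K_c\times L$ matrix $Y=\sum_k\mathbf f_kW_k$.

*Data assignment phase.* Worker $n$ receives a set $\mathcal Z_n$ of $M$ datasets, chosen independently of $\mathbf F$. Let $\mathcal H_k$ be the set of workers holding dataset $k$. The assignment is *regular* if $|\mathcal H_k|=w$ for all $k$.

*Computing phase.* Worker $n$ sends $X_n\in\mathbb F_q^{T_n}$. The scheme is *local* if
$$X_n=\varphi_n\big((\mathbf f_k,W_k):k\in\mathcal Z_n\big).$$
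The functions $\varphi_n$ are otherwise arbitrary. In [1], they may depend on all of $\mathbf F$.

*Decoding phase.* A set $\mathcal A$ of $N_r$ workers is called an active set. For every active set, the master must recover $Y$ from $(X_{\mathcal A},\mathbf F)$ with error probability at most $\varepsilon$. If the master does not know $\mathbf F$, each worker can append its columns, at negligible cost for large $L$.

*Objective.* The communication cost is $R=\max_{\mathcal A}\sum_{n\in\mathcal A}T_n/L$. Let $R^\star_{\rm loc}$ be the infimum of the costs achievable by local schemes with $\varepsilon\to0$ as $q\to\infty$. The assignment and $L$ may be chosen freely.

*Cyclic assignment.* Group the datasets into $N$ *bundles* of $a$ datasets. The cyclic assignment gives bundle $i$ to workers $i,i-1,\dots,i-w+1$ modulo $N$.

**Theorem 1 ([3]).** Let $K_c\le a(N_r-m+1)$ and $u=\lceil K_c/a\rceil$. Under the cyclic assignment, every scheme, local or not, has cost at least
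$$R_0:=\frac{N_rK_c}{m+u-1}.$$

We call $R_0$ the *cyclic benchmark*. The scheme of [1] has cost $R_0$ when $a\mid K_c$. Its decodability is proved there in special cases, checked numerically for $N\le60$, and conjectured in general. Our proofs do not use that conjecture.

**Theorem 2 (baseline local schemes).** $R^\star_{\rm loc}\le\min\{K,\ N_rK_c/m\}$.

The first term is the cost of recovering all messages under the cyclic assignment (see Lemma 3). The second comes from applying the code of [5] to each row of $Y$.

## III. Main Results

### A. Main Results on Local Schemes

Let
$$\psi(y)=\frac4{(\sqrt y+\sqrt{y+4})^2},$$
which is the root in $(0,1)$ of $y\psi=(1-\psi)^2$.

**Theorem 3.** For all parameters,
$$R^\star_{\rm loc}\ \ge\ \frac{KK_c}{M}\Big(1-\big(1-\tfrac1{K_c}\big)^M\Big),\tag{1}$$
$$R^\star_{\rm loc}\ \ge\ \frac{N_r}{N}\,K\,\psi(y),\tag{2}$$
$$R^\star_{\rm loc}\ \ge\ \frac34\cdot\frac{N_rK_c}{m+(K_c-1)/a}.\tag{3}$$
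For local schemes with a regular assignment, or with $T_1=\dots=T_N$, bound (3) holds without the factor $3/4$.

The next theorem shows that (1) and (2) are each asymptotically exact.

**Theorem 4.** Consider a sequence of parameters with $m\to\infty$, $w/N\to0$ and $y\to y_0\in(0,\infty)$. Then
$$\frac{R^\star_{\rm loc}}K\longrightarrow\begin{cases}(1-e^{-y_0})/y_0,&\text{if } s/m\to0,\\[2pt] \psi(y_0),&\text{if } s/m\to\infty.\end{cases}$$
Both limits are approached by linear schemes with zero error for every demand matrix.

For regular assignments we have a non-asymptotic scheme.

**Theorem 5.** Suppose that $m\ge2$ and that $c=s+m-1$ divides $N$. Put $\theta=s/c-s/N$. There is a local scheme with a regular assignment, equal answer lengths, zero error for every demand matrix, and cost
$$R=\frac{N_rK_c}{m-1+\theta K_c/a}.$$

Comparing these results with $R_0$ gives the following corollary, proved in Appendix A.

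**Corollary 1.** Let $K=N$ and $K_c\le N_r-m+1$, so that $R_0=N_rK_c/(m+K_c-1)$.

1. $R^\star_{\rm loc}\ge\frac34R_0$, and $3/4$ cannot be replaced by a larger constant.
2. Local schemes with a regular assignment or equal answer lengths have cost at least $R_0$. For each fixed $m\ge2$ and $K_c$, the ratio $1$ is approached for suitable $s$ and $N$.
3. If $s=0$ and $m,K_c\ge2$, then $R^\star_{\rm loc}>R_0$.

Part 3 shows that, without stragglers, the alignment of [1] needs non-local knowledge, and no change of assignment avoids this. In the running example $(K,N,N_r,K_c,m)=(6,6,6,2,2)$ of [1], the cost is $4$, while (1) gives $R^\star_{\rm loc}\ge4.5$.

**Remark 1 (partial knowledge).** Suppose that each encoder may also use a fixed set of at most $a\ell$ further columns, where $\ell\le N_r-m$. Giving the worker those datasets makes the scheme local. Hence (1)–(3) hold with $m$ replaced by $m+\ell$. In the setting of Corollary 1, any scheme in the model of [1] with cost $R_0/\Gamma$ therefore needs $\ell\ge(3\Gamma/4-1)(m+K_c-1)$.

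**Remark 2 (other regimes).** The function $\psi$ decreases and $y\psi(y)$ increases, so $\psi(y)\ge\psi(1)\min\{1,1/y\}$. Thus Theorem 2 and (2) determine $R^\star_{\rm loc}$ within a factor $2.62\,N/N_r$ for all parameters.

### B. Numerical Evaluations

The table lists the limiting costs, divided by $K$, in the setting of Theorem 4.

| $y_0$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Baseline local schemes | 1 | 1 | 1 | 0.500 | 0.250 |
| Optimal local, $s\ll m$ | 0.885 | 0.787 | 0.632 | 0.432 | 0.245 |
| Cyclic benchmark $1/(1+y_0)$ | 0.800 | 0.667 | 0.500 | 0.333 | 0.200 |
| Optimal local, $s\gg m$ | 0.610 | 0.500 | 0.382 | 0.268 | 0.172 |

For $s\ll m$, the ratio to the cyclic benchmark exceeds $1$, and its numerical maximum is about $1.298$. For $s\gg m$, the ratio is $1-\psi+\psi^2\in[3/4,1)$. The second regime can be cheaper because, at fixed $m$, a larger $s$ also gives each worker more datasets.

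## IV. Proof of Theorem 3: New Converse Bounds

### A. The Key Inequality

For nonzero $\mathbf f\in V$, let $\pi_{\mathbf f}:V\to V/\langle\mathbf f\rangle$ be the quotient map, applied to a matrix column by column.

**Lemma 1.** Let $G$ be a random $K_c\times L$ matrix and $S$ a random variable. If $\mathbf f$ is uniform on $V\setminus\{0\}$ and independent of $(G,S)$, then
$$H(G\mid\pi_{\mathbf f}G,S,\mathbf f)\le H(G\mid S)/K_c.$$

*Proof.* Choose an independent, uniformly random ordered basis $\mathbf B=(\mathbf b_1,\dots,\mathbf b_{K_c})$ of $V$. Write $G=\sum_i\mathbf b_iG_i$. Then
$$H(G\mid S)=\sum_iH\big(G_i\mid (G_j)_{j<i},S,\mathbf B\big)\ge\sum_iH\big(G_i\mid (G_j)_{j\ne i},S,\mathbf B\big).$$
For a fixed basis, $(G_j)_{j\ne i}$ and $\pi_{\mathbf b_i}G$ determine each other. Each $\mathbf b_i$ is uniform on $V\setminus\{0\}$. So every term in the last sum equals $H(G\mid\pi_{\mathbf f}G,S,\mathbf f)$. ∎

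Fix a local scheme, and put
$$\delta=\frac{\log_q2}{L}+\varepsilon K_c,\qquad\eta=K_c(\delta+q^{-K_c}),\qquad\xi=\delta+\eta.$$
These tend to zero as $q\to\infty$ and $\varepsilon\to0$, so we may assume $\xi<1$. Let $\mathcal P$ be a set of at least $N_r$ workers. Fano's inequality gives $H(Y\mid X_{\mathcal P},\mathbf F)\le\delta L$.

For $\mathcal T\subseteq[K]$, define
$$H_{\mathcal T}(\cdot\mid\cdot)=\tfrac1LH\big(\cdot\mid\cdot\,,\mathbf F,(W_j)_{j\notin\mathcal T}\big),\qquad\Phi(\mathcal T)=H_{\mathcal T}(X_{\mathcal P}).$$
For $k\in[K]$, write $\mathcal T^+=\mathcal T\cup\{k\}$ and $\mathcal T^-=\mathcal T\setminus\{k\}$, and set
$$d_k(\mathcal T)=\Phi(\mathcal T^+)-\Phi(\mathcal T^-)=1-H_{\mathcal T^+}(W_k\mid X_{\mathcal P})\in[0,1].$$
This is the fraction of $W_k$ that the answers reveal when the messages outside $\mathcal T^+$ are known.

**Lemma 2.** For every $k$ and $\mathcal T$,
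$$H_{\mathcal T}(Y\mid X_{\mathcal P\setminus\mathcal H_k})\ \ge\ K_c-\big(K_c-\mathbb 1_{k\in\mathcal T}\big)\,d_k(\mathcal T)-\eta.$$

*Proof.* Let
$$G=Y-\mathbf f_kW_k,\qquad S=\big(X_{\mathcal P\setminus\mathcal H_k},\ (\mathbf f_j)_{j\ne k},\ (W_j)_{j\notin\mathcal T^+}\big).$$
Because the scheme is local, $(G,S)$, $\mathbf f_k$ and $W_k$ are mutually independent. This is the only use of locality.

Put $J=H(G\mid S)/L$ and $z=H(W_k\mid Y,S,\mathbf f_k)/L$. Since $I(W_k;Y\mid S,\mathbf f_k)=(1-z)L$, we have
$$H_{\mathcal T^-}(Y\mid X_{\mathcal P\setminus\mathcal H_k})=J,\qquad H_{\mathcal T^+}(Y\mid X_{\mathcal P\setminus\mathcal H_k})=J+1-z.\tag{4}$$

Suppose $\mathbf f_k=\mathbf f\ne0$. Then $(Y,G)$ determines $W_k$, and $Y$ determines $\pi_{\mathbf f}G=\pi_{\mathbf f}Y$. Hence
$$H(W_k\mid Y,S,\mathbf f_k=\mathbf f)\le H(G\mid\pi_{\mathbf f}G,S).$$
The event $\mathbf f_k=0$ has probability $q^{-K_c}$. Averaging over $\mathbf f_k$ and using Lemma 1 gives $z\le J/K_c+q^{-K_c}$, that is,
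$$J\ge K_cz-K_cq^{-K_c}.$$
By Fano's inequality,
$$z\ge H_{\mathcal T^+}(W_k\mid Y,X_{\mathcal P})\ge1-d_k(\mathcal T)-\delta.$$
Substituting these two bounds, in this order, into (4) proves both cases. ∎

### B. Proof of (1)

Let $\mathcal P$ be an active set. For $n\in\mathcal P$, put $h_n(\mathcal T)=H_{\mathcal T}\big(X_n\mid (X_j)_{j\in\mathcal P,\,j<n}\big)$. These terms sum to $\Phi(\mathcal T)$. Fano's inequality and the chain rule give
$$H_{\mathcal T}(Y\mid X_{\mathcal P\setminus\mathcal H_k})\le\delta+H_{\mathcal T}(X_{\mathcal P\cap\mathcal H_k}\mid X_{\mathcal P\setminus\mathcal H_k})\le\delta+\sum_{n\in\mathcal P\cap\mathcal H_k}h_n(\mathcal T).$$
Sum over $k$. Each worker occurs $M$ times, so Lemma 2 yields
$$M\Phi(\mathcal T)+\sum_k\big(K_c-\mathbb 1_{k\in\mathcal T}\big)d_k(\mathcal T)\ \ge\ K(K_c-\xi)=:C.\tag{5}$$

Now let $\mathcal T$ contain each dataset independently with probability $\tau$. The function $\bar\Phi(\tau)=\mathbb E\,\Phi(\mathcal T)$ is a polynomial, with derivative $\sum_k\mathbb E\,d_k(\mathcal T)$. Also, $d_k(\mathcal T)$ is independent of the event $k\in\mathcal T$. Taking expectations in (5) gives
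$$M\bar\Phi(\tau)+(K_c-\tau)\bar\Phi'(\tau)\ge C.$$
Therefore $(C-M\bar\Phi(\tau))(K_c-\tau)^{-M}$ is non-increasing on $[0,1)$. We have $\bar\Phi(0)=0$ and $\bar\Phi(1)=H(X_{\mathcal P}\mid\mathbf F)/L\le R$. By continuity at $\tau=1$,
$$C-MR\le C\,(1-1/K_c)^M.$$
Letting $\xi\to0$ proves (1).

### C. Proof of (2) and (3)

Take $\mathcal P=[N]$ and $\mathcal T=[K]$, so that $d_k=I(W_k;X_{[N]}\mid\mathbf F)/L$. Put $t_n=T_n/L$, and let $\bar t$ and $\bar d$ be the averages of the $t_n$ and the $d_k$. The messages are independent, so $\sum_kd_k\le\sum_nt_n$. Together with the definition of $R$, this gives
$$a\bar d\le\bar t,\qquad R\ge N_r\bar t.\tag{6}$$

Let $\alpha_k=K_c-(K_c-1)d_k\ge1$ and $m_k=|\mathcal H_k|-s$. Then $\sum_km_k=Km$. Moreover $m_k\ge1$, since otherwise the workers outside $\mathcal H_k$ could decode, contradicting Lemma 2.

Any $m_k$ holders of dataset $k$, together with all non-holders, form an active set. By Lemma 2 and Fano's inequality,
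$$\sum_{n\in\mathcal C}t_n\ge\alpha_k-\xi\ge(1-\xi)\alpha_k\qquad\text{for all }\mathcal C\subseteq\mathcal H_k\text{ with }|\mathcal C|=m_k.\tag{7}$$
Averaging over $\mathcal C$ gives $\sum_{n\in\mathcal H_k}t_n\ge(1-\xi)\alpha_k(1+s/m_k)$. Summing over $k$,
$$Kw\bar t\ge(1-\xi)\sum_k\alpha_k\Big(1+\frac s{m_k}\Big).\tag{8}$$

Let $\sigma=\frac1K\sum_k\sqrt{\alpha_k}$. The Cauchy–Schwarz inequality gives $\sum_k\alpha_k\ge K\sigma^2$ and $\sum_k\alpha_k/m_k\ge K\sigma^2/m$. Hence (8) implies $m\bar t\ge(1-\xi)\sigma^2$. With $\kappa=\sqrt{K_c}$, concavity gives $\sqrt{\alpha_k}\ge\kappa-(\kappa-1)d_k$. Thus
$$m\bar t\ge(1-\xi)\big(\kappa-(\kappa-1)\bar d\big)^2.\tag{9}$$

For (2), put $x=\bar t/a\ge\bar d$. If $x\le1$, then (9) gives $yx\ge(1-\xi)(1-x)^2$. So in all cases $x\ge\psi\big(y/(1-\xi)\big)$, and (2) follows from (6).

For (3), add $(K_c-1)\bar t/a\ge(\kappa^2-1)\bar d$ to (9):
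$$\Big(m+\frac{K_c-1}a\Big)\bar t\ \ge\ (1-\xi)\Big(\kappa^2-(\kappa-1)^2\,\bar d(1-\bar d)\Big)\ \ge\ \frac34(1-\xi)K_c.$$

Finally, if all $m_k$ equal $m$, use (8). If all $t_n$ are equal, sum (7) over $k$. In either case $m\bar t\ge(1-\xi)\big(K_c-(K_c-1)\bar d\big)$. With (6), this gives (3) without the factor $3/4$. ∎

## V. Proofs of Theorems 4 and 5: New Achievable Schemes

The lower bounds in Theorem 4 follow from Theorem 3. If $s/m\to0$, then $M/K_c\to y_0$, and we use (1) with $(1-1/K_c)^M\le e^{-M/K_c}$. If $s/m\to\infty$, we use (2) with $N_r/N\to1$.

It remains to construct the schemes. A worker with fewer than $M$ datasets is given arbitrary further ones, which it ignores.

### A. The Case $s/m\to0$ of Theorem 4

We first illustrate the alignment, without the requirement that $N$ divide $K$.

**Example 1** ($M=K_c=2$, $s=0$). Take $K=2g$ datasets, with columns and messages $(\mathbf u_i,A_i)$ and $(\mathbf v_j,B_j)$, where $i,j\in[g]$. Worker $(i,j)$ holds one dataset of each kind.

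Let $L=2g$. Split $A_i$ into row vectors $A_{i1},\dots,A_{ig}$ of length $2$, and split $B_j$ in the same way. Worker $(i,j)$ forms the $2\times2$ matrix
$$\Theta(i,j)=\mathbf u_iA_{ij}+(\mathbf v_jB_{ji})^{\rm T}.$$
For nonzero $\mathbf u_i$ and $\mathbf v_j$, each summand ranges over a plane, and both planes contain $\mathbf u_i\mathbf v_j^{\rm T}$. So three symbols describe $\Theta(i,j)$. Moreover,
$$\sum_i\Theta(i,j)=\sum_i\mathbf u_iA_{ij}+\Big(\mathbf v_j\sum_iB_{ji}\Big)^{\rm T}.$$
One holder of $B_j$ sends the two symbols $\sum_iB_{ji}$, which lets the master cancel the last term. The sums over $j$ are handled symmetrically. The cost is $(3g^2+4g)/L=K(3/4+1/g)$, while (1) gives $3K/4$. □

For the general scheme, fix integers $p>\max\{1,y_0\}$ and $g\ge2$. Put
$$b=\Big\lfloor\frac Mp\Big\rfloor,\qquad\beta=\min\{b,K_c\},\qquad U=\Big\lceil\frac K{pgb}\Big\rceil,\qquad v=\Big\lfloor\frac N{Ug^p}\Big\rfloor.$$
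Along the sequence, $b\sim M/p$, $U\sim K/(gM)$ and $v\sim w/g^{p-1}$. In particular, $v\to\infty$ and $s/v\to0$.

*Data assignment phase.* Pad with zero datasets, and divide the datasets into $U$ units. Each unit consists of blocks $(i,j)\in[p]\times[g]$ of $b$ datasets each. For every *cell* $\mathbf j=(j_1,\dots,j_p)\in[g]^p$ of a unit, $v$ workers receive the $p$ blocks $(i,j_i)$. This uses at most $N$ workers and at most $M$ datasets per worker. Unused workers send nothing.

*Computing phase.* Consider one unit. Let $Y_{i,j}$ be the sum of $\mathbf f_kW_k$ over block $(i,j)$. By a fixed rule, choose from the columns of that block a $\beta$-dimensional subspace $E_{i,j}\subseteq V$ containing them. The block's holders and the master know $E_{i,j}$.

Let $L=(gK_c)^{p-1}$. For a tuple in $[g]^p$ or $[K_c]^p$, the subscript $-i$ denotes omission of coordinate $i$. Index the rows of $Y_{i,j}$ by $e_i\in[K_c]$, and its columns by pairs $(\mathbf j_{-i},\mathbf e_{-i})\in[g]^{p-1}\times[K_c]^{p-1}$. Define $\Theta_i(\mathbf j)\in V^{\otimes p}$ by
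$$\Theta_i(\mathbf j)[\mathbf e]=Y_{i,j_i}\big[e_i;(\mathbf j_{-i},\mathbf e_{-i})\big].$$
This tensor lies in $V\otimes\dots\otimes E_{i,j_i}\otimes\dots\otimes V$, with $E_{i,j_i}$ in position $i$. The cells produce two kinds of data.

1. Cell $\mathbf j$ produces $\Theta(\mathbf j)=\sum_i\Theta_i(\mathbf j)$. This lies in the kernel of the surjection $V^{\otimes p}\to\bigotimes_i(V/E_{i,j_i})$. It is therefore described by $K_c^p-(K_c-\beta)^p$ symbols.
2. For each $l\ne i$ and each $\mathbf j_{-i}$, the cell with $j_i=1$ produces $\Gamma_{i,l}(\mathbf j_{-i})=\sum_{j_i}\Theta_l(\mathbf j)$. This depends only on block $(l,j_l)$, and it is described by $\beta K_c^{p-1}$ symbols.

The $v$ workers of a cell encode its data with a $[v,v-s]$ MDS code. For this we repeat the construction $v-s$ times, enlarging $L$ accordingly.

*Decoding phase.* The master recovers the data of every cell. It then computes, for all $i$ and $\mathbf j_{-i}$,
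$$\sum_{j_i}\Theta_i(\mathbf j)=\sum_{j_i}\Theta(\mathbf j)-\sum_{l\ne i}\Gamma_{i,l}(\mathbf j_{-i}).$$
As $\mathbf j_{-i}$ varies, the left side lists all entries of $\sum_jY_{i,j}$. Summing these matrices over $i$ and over the units gives $Y$.

Let $\gamma=1-(1-\beta/K_c)^p$, and note that $\beta\le K_c\gamma$. Before MDS coding, the two kinds of data in a unit have normalized sizes $gK_c\gamma$ and $p(p-1)\beta$. Hence
$$R\le\frac v{v-s}\,U(g+p^2)K_c\gamma.\tag{10}$$
Since $\beta/K_c\to y_0/p$,
$$\limsup\frac{R^\star_{\rm loc}}K\le\Big(1+\frac{p^2}g\Big)\frac{1-(1-y_0/p)^p}{y_0}.$$
Letting $g\to\infty$ and then $p\to\infty$ proves the first case of Theorem 4. ∎

**Remark 3.** The proof of (1) does not use $N\mid K$. Suppose $s=0$ and the number of workers is unrestricted. Taking $p=M$ and $b=v=1$ in (10) shows that (1) is asymptotically exact as $K\to\infty$ for every fixed $M$ and $K_c$.

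### B. Proof of Theorem 5

The remaining two schemes let the master recover a list of *items*. An item is a vector of symbols that a prescribed set of workers can compute. Its size is its length divided by $L$. The following lemma is proved in Appendix B.

**Lemma 3.** Let the item sizes and the capacities $t_1,\dots,t_N$ be rational. Suppose that, for every active set, the items can be divided among active workers able to compute them, with worker $n$ carrying total size at most $t_n$. Then, for suitable $L$ and all large $q$, worker $n$ can send $t_nL$ fixed linear combinations of item symbols so that the answers of every active set determine all items.

By Hall's theorem, such a division exists if every set of items has total size at most the total capacity of the active workers that can compute at least one of them.

*Data assignment phase.* Arrange $N/c\ge2$ clusters of $c$ workers in a cycle. Each cluster owns $c$ bundles, which all its workers hold. The $i$-th bundle of a cluster is also given to the $i$-th worker of the next cluster. This assignment is regular, because $c+1=w$.

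*Computing phase.* Put
$$r=\frac{K_c}{m-1+\theta K_c/a},\qquad z=\frac{(m-1)r}{K_c}.$$
Each cluster owns two kinds of items.

- One item consists of the first $zL$ columns of the sum of $\mathbf f_kW_k$ over the cluster's own bundles. Its size is $zK_c=(m-1)r$.
- For each of its bundles, one *raw* item consists of the last $(1-z)L$ symbols of the bundle's messages. Its size is $a(1-z)=\theta r\le r$.

The items owned by one cluster have total size $(m-1+c\theta)r=crN_r/N\le cr$. Give every worker capacity $r$.

*Decoding phase.* Take a nonempty set of items, owned by $n$ clusters. If $n=N/c$, its size is at most $N_rr$, and every worker can compute one of its items.

Otherwise, some owning cluster is followed by a non-owning cluster. Suppose that $j$ raw items of this owning cluster are in the set. Then at least $nc+j-s$ active workers can compute an item in the set. The size of the set is at most
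$$(n-1)cr+(m-1)r+jr=(nc+j-s)r.$$
Lemma 3 therefore applies. The items and $\mathbf F$ determine $Y$, and the cost is $N_rr$. ∎

### C. The Case $s/m\to\infty$ of Theorem 4

The proof of (9) suggests that each message should be either fully revealed or almost entirely hidden, with the spare replication spent on the hidden ones. We construct such a scheme.

Let $\rho=\psi(y_0)$, fix an integer $\mu\ge1$, and put
$$B=\lfloor N/w\rfloor-2,\qquad B_2=\lfloor\rho B\rfloor,\qquad B_1=B-B_2,$$
$$\lambda=\Big\lceil\frac{\mu B_2w}{B_1s}\Big\rceil,\qquad h=\Big\lfloor\frac{mB}{B_1}\Big\rfloor-\lambda,\qquad c=s+h.$$
Along the sequence,
$$\lambda\le\frac{\mu\rho}{1-\rho}+1+o(1),\qquad h\sim\frac m{1-\rho},\qquad B_1c\sim(1-\rho)N.$$
So we may assume $1\le h\le s/2$, $\lambda<w$ and $\mu w\le B_1c$.

*Data assignment phase.* Form $B_1$ *heavy* clusters of $c$ workers and $B_2$ *light* clusters of $s$ workers. A heavy cluster owns $w-\lambda$ bundles, and a light cluster owns $w$ bundles. Different clusters own different bundles, and all workers of a cluster hold the bundles it owns.

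Cut the $aL$ message symbols of each bundle of a light cluster into $\mu$ equal *pieces*. Deal these pieces cyclically to the $B_1c$ heavy workers, one light cluster after another. Each heavy worker gets at most $\lambda$ pieces and is given the corresponding bundles. Since $\mu w\le B_1c$, the pieces of one light cluster go to distinct heavy workers.

The clusters own $Bw-B_1\lambda\le N-2w$ bundles. They contain $Bs+B_1h\le Bw-B_1\lambda$ workers. Hence the number $N'$ of remaining workers is at least $2w$, and at least the number of remaining bundles. Also $N'\le N-Bs=o(N)$. Assign the remaining bundles cyclically to these $N'$ workers, with $w$ holders per bundle.

*Computing phase.* The items are:

- the sum of $\mathbf f_kW_k$ over the bundles owned by each heavy cluster, of size $K_c$;
- the pieces, each of size $a/\mu$;
- the messages of each remaining bundle, of size $a$.

Give the heavy, light and remaining workers the respective capacities
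$$r_1=\max\Big\{\frac{\lambda a}\mu+\frac{2K_c}c,\ \frac{K_c}h\Big\},\qquad r_2=\frac{2a}\mu,\qquad r_3=2a.$$

*Decoding phase.* Fix a set of $s$ stragglers. We divide the items as Lemma 3 requires.

Call a heavy cluster *damaged* if more than $c/2$ of its workers straggle. Since $c>s$, at most one cluster is damaged. An undamaged cluster spreads its sum evenly over its active workers, and each of them also carries its own pieces. A damaged cluster has at least $h$ active workers. Select $h$ of them to carry only its sum, and let its other active workers carry their own pieces. All these loads are at most $r_1$.

A piece whose heavy worker straggles or was selected is passed to its light cluster. Consider a light cluster with $j$ active workers. It contains $s-j$ stragglers, so at most $j$ heavy workers straggle. If some cluster is damaged, it follows that $j>c/2\ge h$. Thus at most $2j$ heavy workers straggle or were selected. Each of them has at most one piece of this light cluster. The $j$ active workers therefore carry at most two pieces each, which fits within $r_2$.

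Finally, any $j\ge1$ remaining bundles have at least $\min\{N',j+w-1\}$ holders. At least $\min\{N'-s,j\}\ge j/2$ of these are active. So capacity $r_3$ suffices by Hall's theorem.

The master recovers all items, and hence $Y$. To evaluate the cost, note that $K_c/(ac)\to0$ and
$$\frac{K_c}{ah}\to\frac{1-\rho}{y_0}=\frac\rho{1-\rho},$$
where the equality is the defining equation of $\psi$. Thus $r_1/a\le\rho/(1-\rho)+1/\mu+o(1)$, and
$$\frac RK\le\frac{B_1c\,r_1+Nr_2+N'r_3}{aN}\le\rho+\frac3\mu+o(1).$$
Letting $\mu\to\infty$ completes the proof of Theorem 4. ∎

## VI. Conclusion

We studied distributed linearly separable computation over arbitrary assignments when each worker knows only its own demand coefficients. For $K=N$, such schemes can improve on the cyclic benchmark by at most 25%, and this constant is sharp. We also found the asymptotically optimal local cost in two large-system regimes, one above the benchmark and one below it.

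We have not determined the exact local cost when $s$ is comparable to $m$, or when a constant fraction of the workers straggle. In those cases Remark 2 gives a factor of $2.62\,N/N_r$.

## Appendix A: Proof of Corollary 1

The lower bounds in parts 1 and 2 are Theorem 3 with $a=1$.

For sharpness in part 1, take $K_c=2m$, $s=m^2$ and $K=N=m^3$. Then $y=1/2$, and Theorem 4 gives $R^\star_{\rm loc}/K\to\psi(1/2)=1/2$. Meanwhile $R_0/K\to2/3$.

For sharpness in part 2, take $N=(s+m-1)^2$ in Theorem 5 and let $s\to\infty$. Then $\theta\to1$.

For part 3, we have $M=m$, and Bernoulli's inequality gives
$$\Big(1+\frac1{K_c-1}\Big)^m>1+\frac m{K_c-1}.$$
Hence $1-(1-1/K_c)^m>m/(m+K_c-1)$, and (1) is strictly larger than $R_0$. ∎

## Appendix B: Proof of Lemma 3

Choose $L$ so that all item lengths and all $t_nL$ are integers. Give each transmitted symbol independent indeterminate coefficients on the item symbols that its sender can compute.

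Fix an active set. By integrality of flows, the assumed division yields a matching of all item symbols to distinct symbols sent by active workers. The corresponding square minor of the coefficient matrix is a nonzero polynomial, because the matching contributes a monomial that cannot cancel.

The product of these minors over all active sets is also nonzero. When $q$ exceeds its degree, it is nonzero at some point over $\mathbb F_q$. The coefficients at that point do not depend on $\mathbf F$, and they allow decoding from every active set. ∎
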